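\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\E}{\mathbb{E}}

\title{Link age and effective assortativity in dynamic stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the dynamic planted partition model in which groups and links are both persistent. Barucca, Lillo, Mazzarisi and Tantari found that a link at time $t$, given the groups at time $t-\tau$, follows a static block model with an explicit effective assortativity. We prove their formula in a few lines, for all times, lags and persistences, replacing its three recursions by one average over the age of the link. The same average gives the asymptotically optimal lag in closed form, for persistences strictly between $0$ and $1$. Their statement also identifies the whole posterior with the static one, through a factorization over links. We show that this identification is exact when the effective assortativity equals zero or the planted value, and that otherwise it is false for all sufficiently large sparse networks.
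\end{abstract}

\maketitle

When links outlive the groups that produced them, a snapshot of a temporal network carries information about past communities. Barucca, Lillo, Mazzarisi and Tantari \cite{BLMT} quantified this effect. They added link persistence to the dynamic stochastic block model of Ghasemian et al.\ \cite{GZCMP} and compared one snapshot with the static stochastic block model (SBM) \cite{DKMZ}. Community detection with persistent links has since been studied also in \cite{ADL,CG}.

The main result of \cite{BLMT}, their Eq.~(2.4), concerns the groups $\bg^{t-\tau}$ at a past time and the present snapshot $\bA^t$. It makes two assertions:
\begin{enumerate}
\item[(I)] the product $\prod_{i<j}P(A^t_{ij}|\bg^{t-\tau})$ is the likelihood of a static SBM with an explicit effective assortativity $a^{(t,\tau)}$;
\item[(II)] the posterior $P(\bg^{t-\tau}|\bA^t)$ is proportional to this product.
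\end{enumerate}
The calculation in \cite{BLMT} establishes (I). It solves one recursion for zero lag, and then two more that carry the solution to positive lag. Assertion (II) is used there without proof.

Here we prove (I) in full, with no recursion and no separate treatment of zero lag. A link last drawn at time $t-L$ depends on the labels of that time, and each of its two ends loses a factor $\eta$, the group persistence, at every step between $t-L$ and $t-\tau$. Hence
\[
a^{(t,\tau)}=a\;\E\,\eta^{2|L-\tau|},
\]
where $a$ is the planted assortativity. Assertion (II) cannot be proved in general, because it is false. We prove it when $a^{(t,\tau)}\in\{0,a\}$ and refute it in every other case, for large networks of fixed mean degree.

The ingredients are classical. The copy-or-redraw rule is the discrete autoregression of Jacobs and Lewis \cite{JL}, and going back to the last redraw is the standard way to handle it. The factor $\eta$ per step is the second eigenvalue of the label chain, which also governs the analysis of \cite{GZCMP}. Apart from \cite{BLMT}, the closest work is by Hartle, Papadopoulos and Krioukov \cite{HPK}. By averaging over past labels they obtain the link probability at $\tau=0$, $t\to\infty$, for general affinities (their Eq.~(21)). They also point out, in the case corresponding to $\eta=0$, that links redrawn at the same time are correlated. Our average is of the same kind as theirs, arranged so that every finite time and every lag come out at once.

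Section \ref{sec:1} fixes the model, and Section \ref{sec:2} contains the entire proof of (I). Section \ref{sec:3} deduces the optimal lag and the assortativity measured on a planted partition. Section \ref{sec:4} settles (II).

\section{Definition of the model}\label{sec:1}

There are $N$ nodes and $k\ge2$ groups. For labels $r,s\in\{1,\dots,k\}$ put
\[
\phi(r,s)=k\,\delta_{rs}-1,
\]
a function that sums to zero in each argument. The static SBM with assortativity $b\in[0,1]$ has independent uniform labels $\bx=(x_i)$, and links each pair $i<j$ independently with probability $\bar p\,(1+b\,\phi(x_i,x_j))$. We write $Q_b(\bA|\bx)$ for its likelihood and $Q_b(\bx|\bA)\propto Q_b(\bA|\bx)$ for its posterior.

The dynamic model of \cite{BLMT} has assortativity $a$, link persistence $\xi$ and group persistence $\eta$, all in $[0,1]$, and a density $\bar p>0$ with $\bar p\,(1+(k-1)a)\le1$. The initial state $(\bg^0,\bA^0)$ is a static SBM with assortativity $a$. At each time $t\ge1$, using independent coins:
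\begin{enumerate}
\item each node keeps its label with probability $\eta$, and otherwise draws a uniform one;
\item each pair copies $A^t_{ij}=A^{t-1}_{ij}$ with probability $\xi$, and otherwise draws $A_{ij}^t$ afresh, equal to $1$ with probability $\bar p\,(1+a\,\phi(g^t_i,g^t_j))$.
\end{enumerate}
The \emph{sparse regime} is $\bar p=\bar c/N$ with $N\to\infty$, where $\bar c>0$, the times and all other parameters are fixed. Throughout, $0^0=1$.

\section{Single snapshot inference}\label{sec:2}

Fix $0\le\tau\le t$. The \emph{age} of a pair is the number $L$ such that its link variable was last drawn at time $t-L$. It depends only on the copying coins of that pair, and $w_\ell=P(L=\ell)$ is given by
\[
w_\ell=(1-\xi)\xi^\ell\quad(0\le\ell<t),\qquad w_t=\xi^t .
\]

\begin{theorem}\label{th:main}
For every choice of the parameters and every pair $i<j$,
\begin{equation}\label{eq:main}
P(A^t_{ij}=1\,|\,\bg^{t-\tau}=\bx)=\bar p\,\bigl(1+a^{(t,\tau)}\phi(x_i,x_j)\bigr),
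\qquad
a^{(t,\tau)}=a\sum_{\ell=0}^t w_\ell\,\eta^{2|\ell-\tau|}.
\end{equation}
Thus $\prod_{i<j}P(A^t_{ij}|\bg^{t-\tau})$ is the static likelihood with assortativity $a^{(t,\tau)}$. Explicitly,
\begin{align}
a^{(t,0)}&=a\left(\frac{1-\xi}{1-\xi\eta^2}+(\xi\eta^2)^t\,\frac{\xi(1-\eta^2)}{1-\xi\eta^2}\right),\label{eq:zero}\\
a^{(t,\tau)}&=\xi^\tau a^{(t-\tau,0)}+a\,(1-\xi)\,\eta^2\,\frac{\eta^{2\tau}-\xi^\tau}{\eta^2-\xi},\label{eq:lag}
\end{align}
with the right-hand sides extended by continuity where a denominator vanishes.
\end{theorem}

\begin{proof}
The age is independent of the labels. So, given the labels $\bg$ at all times,
\begin{equation}\label{eq:age}
P(A^t_{ij}=1\,|\,\bg)=\bar p\,\Bigl(1+a\sum_{\ell=0}^t w_\ell\,\phi(g_i^{t-\ell},g_j^{t-\ell})\Bigr).
\end{equation}
Between the times $t-\ell$ and $t-\tau$, in whichever order they come, a node draws no new label with probability $\eta^{|\ell-\tau|}$. Its labels at the two times are then equal and uniform, and otherwise they are independent and uniform. Since $\phi$ sums to zero, for every label $s$ we get
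\begin{equation}\label{eq:damp}
\E\bigl[\phi(g_i^{t-\ell},s)\,\big|\,g_i^{t-\tau}=x_i\bigr]=\eta^{|\ell-\tau|}\,\phi(x_i,s).
\end{equation}
Different nodes have independent label histories, so we may apply (\ref{eq:damp}) to $i$ and then to $j$ in (\ref{eq:age}). This is (\ref{eq:main}).

The explicit forms are geometric sums. At $\tau=0$ the sum in (\ref{eq:main}) is $(1-\xi)\sum_{\ell<t}(\xi\eta^2)^\ell+(\xi\eta^2)^t$, which gives (\ref{eq:zero}). For any $\tau$, the weights $w_\tau,\dots,w_t$ are $\xi^\tau$ times the age distribution at time $t-\tau$, so the ages $\ell\ge\tau$ contribute $\xi^\tau a^{(t-\tau,0)}$. The others contribute $a(1-\xi)\sum_{\ell<\tau}\xi^\ell\eta^{2(\tau-\ell)}$, the second term of (\ref{eq:lag}).
\end{proof}

Eqs.~(\ref{eq:zero}) and (\ref{eq:lag}) are Eqs.~(2.1) and (2.4) of \cite{BLMT}, so (I) is proved. The form (\ref{eq:main}) also shows why a lag appears. The effective assortativity is the age distribution smoothed by a two-sided exponential window centred at $\tau$. At $\tau=0$ one side of the window falls on negative ages and collects nothing. If the ages are spread widely enough, moving the window into the past increases the total.

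\section{Optimal lag and measured assortativity}\label{sec:3}

Let $a^{(\tau)}=\lim_{t\to\infty}a^{(t,\tau)}$. The lag correction of \cite{BLMT} shifts the inferred groups by the maximizer of $a^{(\tau)}$, which is shown there to be positive if $\delta:=\eta^2\xi/(1-\xi)>1$. The maximization can be done exactly.

\begin{corollary}
Let $a>0$ and $0<\xi,\eta<1$, and put $S_\tau=\sum_{m=0}^\tau(\eta^2/\xi)^m$. The smallest maximizer of $a^{(\tau)}$ is
\begin{equation}\label{eq:star}
\tau^\star=\min\Bigl\{\tau\ge0:\ S_\tau\ge\frac{\xi}{1-\xi\eta^2}\Bigr\}.
\end{equation}
In particular $\tau^\star>0$ if and only if $\delta>1$. In that case $a^{(t,1)}>a^{(t,0)}$ also at every finite $t\ge1$.
\end{corollary}

\begin{proof}
When $\tau$ increases by one, $\eta^{2|\ell-\tau|}$ rises by $(1-\eta^2)\eta^{2(\ell-\tau-1)}$ if $\ell>\tau$, and falls by $(1-\eta^2)\eta^{2(\tau-\ell)}$ if $\ell\le\tau$. Hence, for $\tau<t$,
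\[
a^{(t,\tau+1)}-a^{(t,\tau)}=(1-\eta^2)\,\xi^\tau\bigl[\xi\,a^{(t-\tau-1,0)}-a(1-\xi)S_\tau\bigr].
\]
By (\ref{eq:zero}), as $t\to\infty$ the bracket decreases to $a(1-\xi)\bigl[\xi/(1-\xi\eta^2)-S_\tau\bigr]$. The sequence $S_\tau$ is strictly increasing. Its limit is infinite if $\eta^2\ge\xi$, and otherwise equals $\xi/(\xi-\eta^2)>\xi/(1-\xi\eta^2)$. So $\tau^\star$ is finite, and the increments of $a^{(\tau)}$ are positive exactly for $\tau<\tau^\star$. Since $S_0=1$, we have $\tau^\star>0$ exactly when $\xi>1-\xi\eta^2$, that is $\delta>1$. The last claim holds because the bracket is at least its limit.
\end{proof}

Summing $S_\tau$ turns (\ref{eq:star}) into
\[
\tau^\star=\left\lceil\frac{\log\bigl[(1-\xi)(1+\eta^2)/(1-\xi\eta^2)\bigr]}{\log(\eta^2/\xi)}\right\rceil-1
\]
for $\eta^2\ne\xi$, and into $\tau^\star=\lceil\xi/(1-\xi^2)\rceil-1$ for $\eta^2=\xi$.

In \cite{BLMT} the effective assortativity is interpreted as the value that a static fit returns when it is given the planted groups. This interpretation is correct and does not need (II).

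\begin{corollary}
Among the pairs whose labels at time $t-\tau$ are $r$ and $s$, let $\hat p_{rs}$ be the fraction that are linked at time $t$. In the sparse regime, $\hat p_{rs}/\bar p\to1+a^{(t,\tau)}\phi(r,s)$ in probability.
\end{corollary}

\begin{proof}
Let $\pi>0$ be the probability that a pair has these labels. By the law of large numbers for the group sizes, the number of such pairs divided by $\binom N2\pi$ tends to $1$ in probability. By Theorem \ref{th:main}, the number $M$ of linked ones has mean $\binom N2\pi\bar p\,(1+a^{(t,\tau)}\phi(r,s))$. Disjoint pairs contribute independently to $M$. Given $\bg$, all links are independent and have probability at most $k\bar p$. Therefore $\operatorname{Var}M\le N^2k\bar p+N^3(k\bar p)^2=O(N)$. As $\binom N2\pi\bar p$ is of order $N$, Chebyshev's inequality gives the claim.
\end{proof}

\section{Comparison with the exact posterior}\label{sec:4}

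Given the labels at \emph{all} times, the links of $\bA^t$ are independent, with probabilities (\ref{eq:age}). A snapshot is therefore exactly a static block model whose classes are the $k^{t+1}$ label histories, and $P(\bg^{t-\tau}|\bA^t)$ is a marginal of the posterior of that model. Given the labels at only \emph{one} time, links that meet at a node still share the rest of its history. The next result says when this dependence can be ignored.

\begin{theorem}\label{th:post}
Consider the identity
\begin{equation}\label{eq:post}
P(\bg^{t-\tau}=\bx\,|\,\bA^t=\bA)=Q_b(\bx|\bA)\qquad\text{for all $\bx$ and all $\bA$ of positive probability.}
\end{equation}
\begin{enumerate}
\item[(i)] If $a^{(t,\tau)}\in\{0,a\}$, it holds with $b=a^{(t,\tau)}$, for every $N$.
\item[(ii)] If $0<a^{(t,\tau)}<a$, then in the sparse regime, for all sufficiently large $N$, it holds for no $b\in[0,1]$.
\end{enumerate}
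\end{theorem}

We begin with (i). If $a^{(t,\tau)}=a>0$, then (\ref{eq:main}) forces $\eta=1$ or $w_\tau=1$. Either way (\ref{eq:age}) equals $\bar p\,(1+a\,\phi(g_i^{t-\tau},g_j^{t-\tau}))$, so the likelihood is $Q_a$. If $a^{(t,\tau)}=0$, then either $a=0$, or $\eta=0$ and $w_\tau=0$. Either way $\bA^t$ is independent of $\bg^{t-\tau}$, and both sides of (\ref{eq:post}) are uniform.

In (ii) we have $a>0$, $\eta<1$ and $w_\tau<1$. We test (\ref{eq:post}) by changing the label of a single node. Fix $d\ge1$, and let $E_d$ be the event that the neighbours of node $1$ are exactly $2,\dots,d+1$. For $r=1,2$, let $\bx^r$ give label $r$ to node $1$ and label $1$ to these $d$ nodes. The remaining nodes are split among the $k$ groups as evenly as possible, in the same way for both $r$. Write $P_r$ for the law of $\bA^t$ given $\bg^{t-\tau}=\bx^r$.

Suppose that (\ref{eq:post}) holds, with $N>\max(k\bar c,d)$. Every graph has positive probability in both models, as one sees by taking all labels equal. Bayes' rule then gives $P_r(\bA)=h(\bA)\,Q_b(\bA|\bx^r)$, with $h$ independent of $r$. For $\bA\in E_d$, the factors of $Q_b(\bA|\bx^r)$ that involve node $1$ multiply to $Q_b(E_d|\bx^r)$, and the other factors do not depend on $r$. Summing over $\bA$, we get
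\begin{equation}\label{eq:test}
P_r(F)=C_F\;Q_b(E_d|\bx^r)\qquad\text{for every event }F\subseteq E_d,
\end{equation}
with $C_F$ independent of $r$. We now show that this is impossible.

\subsection*{Case $\eta=0$}
Here $\beta:=a^{(t,\tau)}=aw_\tau$ lies in $(0,1)$. Given $\bg^{t-\tau}=\bx$, the probability (\ref{eq:age}) is $\bar p\,(1+\beta\phi(x_i,x_j)+R_{ij})$, where
\[
R_{ij}=a\sum_{\ell\ne\tau}w_\ell\,\phi(g_i^{t-\ell},g_j^{t-\ell})
\]
and all labels in these sums are independent and uniform. A product of $R_{ij}$ over a set of pairs has mean zero whenever some node lies in exactly one of the pairs. Among the pairs $\{1,j\}$, $j\ge2$, and $\{2,3\}$, the only nonempty set with no such node is the triangle on $1,2,3$. Its mean is
\[
\kappa=\E[R_{12}R_{13}R_{23}]=a^3(k-1)\sum_{\ell\ne\tau}w_\ell^3>0 .
\]
Indeed, a term vanishes unless its three times coincide, and for independent uniform labels $y_1,y_2,y_3$ we have $\E[\phi(y_1,y_2)\phi(y_1,y_3)\phi(y_2,y_3)]=\E[\phi(y_2,y_3)^2]=k-1$. Expanding the probabilities of $E_2$ and of $F=E_2\cap\{A_{23}=1\}$ in the $R_{ij}$, we obtain $P_r(E_2)=Q_\beta(E_2|\bx^r)>0$ and
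\[
\frac{P_r(F)}{P_r(E_2)}=\bar p\left(1+(k-1)\beta+\frac{\kappa}{(1+\beta\phi(r,1))^2}\right).
\]
This ratio differs for $r=1$ and $r=2$, contradicting (\ref{eq:test}).

\subsection*{Case $0<\eta<1$}
Condition also on the history of node $1$. The links $A^t_{1j}$ are then independent. By (\ref{eq:age}), and (\ref{eq:damp}) applied to node $j$, they have probabilities $\bar p\,X(x^r_j)$, where
\[
X(s)=1+a\sum_{\ell=0}^t w_\ell\,\eta^{|\ell-\tau|}\,\phi(g_1^{t-\ell},s).
\]
We have $0\le X(s)\le k$ and $\sum_sX(s)=k$. The even split therefore gives $\sum_{j>d+1}X(x_j^r)=N+O(1)$, so that $\prod_{j>d+1}(1-\bar pX(x^r_j))=e^{-\bar c}+O(1/N)$ uniformly in the history. Let $X_r$ have the law of $X(1)$ given $g_1^{t-\tau}=r$, which does not depend on $N$ or $d$. This estimate, and the same one for the static model, yield
\begin{align*}
P_r(E_d)&=\bar p^{\,d}e^{-\bar c}\bigl(\E[X_r^d]+O(1/N)\bigr),\\
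Q_b(E_d|\bx^r)&=\bar p^{\,d}e^{-\bar c}\bigl((1+b\,\phi(r,1))^d+O(1/N)\bigr),
\end{align*}
the second uniformly in $b\in[0,1]$.

Suppose that (\ref{eq:post}) holds for infinitely many $N$, with values $b_N$, and pass to a subsequence along which $b_N\to b$. By (\ref{eq:test}), $P_1(E_d)\,Q_{b_N}(E_d|\bx^2)=P_2(E_d)\,Q_{b_N}(E_d|\bx^1)$. In the limit,
\[
(1-b)^d\,\E[X_1^d]=(1+(k-1)b)^d\,\E[X_2^d]\qquad\text{for every }d\ge1 .
\]
The law of a bounded variable is determined by its moments, so $(1-b)X_1$ and $(1+(k-1)b)X_2$ have the same law. Since $\eta<1$, every history has positive probability. Hence the largest and smallest values of $X_r$ differ by
\[
ka\sum_{\ell\ne\tau}w_\ell\,\eta^{|\ell-\tau|}>0,
\]
for both values of $r$. It follows that $1-b=1+(k-1)b$, so $b=0$ and $\E X_1=\E X_2$. But (\ref{eq:damp}) gives $\E X_1-\E X_2=k\,a^{(t,\tau)}>0$. This contradiction completes the proof of Theorem \ref{th:post}. \qed

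\section{Conclusions}

The effective assortativity of \cite{BLMT} is the planted one multiplied by the mean of $\eta^{2|L-\tau|}$ over the age $L$ of a link. This single expression gives the formulas with and without lag, and the threshold $\delta=1$. It describes each link exactly and, in the sparse limit, the static fit on a planted partition. For large sparse networks it describes the whole posterior exactly only when $a^{(t,\tau)}\in\{0,a\}$.

In \cite{BLMT} the static posterior is also used to draw detectability lines and to predict the lag at which belief propagation attains its largest overlap, with support from simulations. We have neither proved nor refuted those predictions. A rigorous treatment could start from the block model on label histories described in Section \ref{sec:4}.

\end{document}
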